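\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Firing rate of the conductance-based integrate-and-fire neuron with small, fast Poisson excitation: an exact threshold layer beyond the diffusion approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find an exact Wiener--Hopf factor for the threshold layer of an integrator driven by exponentially filtered Poisson pulses, for any amplitude distribution with compact support in $(0,\infty)$. It gives the extrapolation length in closed form, with the Gaussian constant $\zeta(1/2)$ as a limit. We deduce the firing rate of a conductance-based leaky integrate-and-fire neuron with Poisson excitation and constant inhibition, when the threshold is near the mean voltage and separated from the reset, both on the scale of the voltage fluctuations. For small pulse size $\epsilon$ and small decay time $\tau$, the relative error is $O((\epsilon+\tau)|\log(\epsilon+\tau)|^3)$, uniformly in the ratio $\tau/\epsilon$.
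\end{abstract}

\section*{Introduction}

A neuron receives its input as discrete pulses of conductance, each with a finite size and a finite duration. The classical formula for the firing rate of the leaky integrate-and-fire (LIF) neuron neglects both. The two omissions have mostly been studied separately.

Finite duration is usually treated after replacing the pulses by Gaussian colored noise. A short decay time $\tau$ then acts as a shift of threshold and reset proportional to $|\zeta(1/2)|\sqrt\tau$ \cite{BS,FB,SDH}. The constant is the extrapolation length of an exactly solved half-range problem \cite{MW,HDL}. Oleskiw, Bair, Shea-Brown and Brunel \cite{OBSB} carried this formal expansion over to a neuron with fluctuating excitatory conductance and constant inhibitory conductance. For current-based Gaussian input there is also an integral equation valid at all $\tau$ \cite{VF}.

Finite size is usually treated after making the pulses instantaneous. Exact rates are then known for exponential amplitude distributions \cite{RS}, and this approach extends to conductances \cite{R24}. Small pulses can be handled by a modified boundary condition \cite{Hel}, in the spirit of Siegmund's corrected diffusions \cite{Sieg}. However, size and duration affect the rate at the same order when about one pulse arrives per decay time. Their joint effect has been studied below threshold \cite{RG}. To our knowledge, the corresponding threshold layer has not been solved.

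Here we solve it for excitatory pulses with exponential decay and amplitudes in a compact subset of $(0,\infty)$. Let $\psi$ be the Laplace exponent of the centered pulse train, and $m_2,m_3$ its second and third cumulants per unit time. The extrapolation length is exactly
\begin{equation}\label{ell}
\ell=\frac{m_3}{3m_2}+\int_0^\infty\frac{\{\tau\psi(\theta)\}}{\theta^2}\dd\theta ,
\end{equation}
where $\{\cdot\}$ is the fractional part (Theorem~\ref{thm:milne}). This follows from a product formula for the joint law of the time and height of the first record maximum (Theorem~\ref{thm:wh}). For quadratic $\psi$, the integral in \eqref{ell} is a classical representation of $\zeta(1/2)$. When pulses rarely overlap it behaves as $\tau\log(1/\tau)$, and the square-root law fails. We then prove that \eqref{ell} gives the first order correction to the firing rate of the neuron of \cite{OBSB} with its Poisson input restored. This holds for small pulses and short decay times in any ratio, in the near-threshold regime \eqref{ass} (Theorem~\ref{thm:rate}).

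Several of our tools are classical. Sampling an integrated process at the zeros of its velocity goes back to McKean \cite{McK}. We use the martingales of Hadjiev and Novikov for L\'evy-driven Ornstein--Uhlenbeck processes; see \cite{BN}. Products over eigenvalues similar to ours occur in the Gaussian problem \cite{MW,HDL} and in fluid queues with on--off sources \cite{AMS}.

\section*{Model formulation}

The membrane potential obeys
\[
C_m\dot V=g_l(v_l-V)+g_e(t)(v_e-V)+g_i(v_i-V),
\]
with $g_l,g_i$ constant and $v_l,v_i<v_e$. When $V$ reaches $v_{th}<v_e$ the neuron spikes, $V$ is reset to $v_{re}<v_{th}$, and $g_e$ is unchanged. We measure time in units of $C_m/(g_l+g_i)$ and set
\[
g=\frac{g_e}{g_l+g_i},\qquad v_0=\frac{g_lv_l+g_iv_i}{g_l+g_i},\qquad Y=\log\frac{v_e-v_0}{v_e-V}.
\]
Threshold and reset become $y_{th}$ and $y_{re}$.

The input is a compound Poisson process $J$ with L\'evy measure $\Pi$. Its total mass $\lambda\in(0,\infty)$ is the input rate, and its support is a compact subset of $(0,\epsilon]$. Put $m_j=\int a^j\,\Pi(\mathrm da)$, $c=m_1$ and $\sigma=\sqrt{m_2}$. With synaptic decay time $\tau>0$, the model is
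\begin{equation}\label{model}
\dot Y=f(Y)+g-c,\qquad \tau\dd g=-g\dd t+\dd J,\qquad f(y)=c+1-e^y .
\end{equation}
The centered input $L_t=L_0+J_t-ct$ has Laplace exponent
\[
\psi(\theta)=\log\E e^{-\theta(L_1-L_0)}=c\theta-\int(1-e^{-\theta a})\,\Pi(\mathrm da).
\]

We take $g$ stationary and $Y_0=y_{re}$, and let $N_t$ be the number of spikes up to time $t$. By the firing rate $r$ we mean any limit point of $\E N_t/t$ as $t\to\infty$. These are finite, since $\dot Y\le g+1$.

The drift $f$ vanishes at $y_*=\log(1+c)$, and the free voltage fluctuates about $y_*$ on the scale $\sigma$. For the results on the firing rate we fix $K\ge1$ and assume
\begin{equation}\label{ass}
K^{-1}\le c\le K,\qquad m_2\ge\epsilon/K,\qquad |y_{th}-y_*|\le K\sigma,\qquad -K\le y_{re}\le y_{th}-\sigma/K .
\end{equation}
The second condition says that $\epsilon$ is the order of the relevant pulse sizes, so that $\sigma^2\asymp\epsilon$. No condition is placed on $\lambda\tau$, the number of pulses per decay time.

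\section*{Results}

The outer solution reduces the firing rate to the mean slope of the voltage at spike times. The inner solution gives this slope exactly for an integrator without leak, and the matching step transfers it to the neuron.

The width of the threshold layer and the small parameter are
\[
w=\epsilon+\sigma\sqrt\tau,\qquad \delta=w/\sigma .
\]
Since $0\le\psi(\theta)\le m_2\theta^2/2$, formula \eqref{ell} gives $0\le\ell\le\sqrt2\,w$. Except in the two subsections on the inner solution and its extrapolation length, we assume \eqref{ass}, so that $\delta^2\asymp\epsilon+\tau$. We then take $\delta$ small in terms of $K$, and the constants $C$ and $O(\cdot)$ depend only on $K$. The symbol $o(t)$ refers to $t\to\infty$ with all parameters fixed.

\subsection*{Outer solution}

Let $\xi=\tau(g-c)$, so that $\mathrm d\xi=-\xi\dd t/\tau+\dd L$. At each time, $\xi$ is a centered Poisson integral with jumps at most $\epsilon$ and variance $m_2\tau/2$. The inequality $e^x-1-x\le x^2$ for $|x|\le1$ therefore gives
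\begin{equation}\label{tail}
\E e^{|\xi|/w}\le4 .
\end{equation}
Define $Z=Y+\tau\dot Y=Y+\tau f(Y)+\xi$. Between spikes,
\begin{equation}\label{Z}
\tau\dot Y=Z-Y,\qquad \mathrm dZ=\big[f(Y)+f'(Y)(Z-Y)\big]\dd t+\dd L .
\end{equation}
Write $\langle z\rangle=\sigma+|z-y_*|$. The voltage stays in $[-K,y_{th}]$, where $y+\tau f(y)$ is increasing and $|f(y)|\le C|y-y_*|$. Hence
\begin{equation}\label{ZY}
-K+\xi\le Z\le y_{th}+\xi+C\tau\sigma,\qquad |Z-Y|\le2|\xi|+C\tau\langle Z\rangle .
\end{equation}
Note that $C\tau\sigma\le w$ for small $\delta$.

Just before the $i$th spike, at time $t_i$, we have $Z=y_{th}+\chi_i$ with $\chi_i=\tau\dot Y(t_i-)\ge0$. The reset lowers $Z$ by the constant
\[
\Delta=y_{th}-y_{re}+\tau\big(f(y_{th})-f(y_{re})\big)\ge\sigma/(2K).
\]
Away from threshold, the skewness of the input can be absorbed into a voltage-dependent diffusion coefficient. Put $\beta=2m_3/(3m_2^2)\le K$ and
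\begin{equation}\label{u}
D(z)=\frac{m_2}{2}e^{-\beta f(z)},\qquad W(z)=\exp\int_0^z\frac fD,\qquad u(z)=\frac{1}{D(z)W(z)}\int_{-\infty}^zW(x)\dd x .
\end{equation}

\begin{lemma}\label{lem:outer}
There is a bounded function $U$, with $U'=u$ on $I=[-K-1,y_{th}+\sigma]$ and $|U^{(j)}(z)|\le C\langle z\rangle^{-j}$ for all $z$ and $1\le j\le4$, such that
\[
\E\sum_{t_i\le t}\big[U(y_{th}+\chi_i)-U(y_{th}-\Delta+\chi_i)\big]=t\,\big(1+O(\delta^2)\big)+o(t).
\]
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{Du}
D(z)u(z)=\int_0^\infty\exp\Big(-\frac{2}{\sigma^2}\int_{z-s}^zfe^{\beta f}\Big)\dd s,\qquad fu+(Du)'=1 .
\end{equation}
The function $fe^{\beta f}$ has bounded derivatives on $(-\infty,y_*+1]$. It vanishes at $y_*$ and is at least $C^{-1}\min(y_*-x,1)$ at $x\le y_*$. For $z\in I'=[-K-2,y_{th}+2\sigma]$, the integrand in \eqref{Du} is therefore at most $C\exp(-s\langle z\rangle/(C\sigma^2))$, and each $z$-derivative of its exponent is $O(s/\sigma^2)$. It follows that $|u^{(j)}|\le C\langle z\rangle^{-1-j}$ on $I'$ for $j\le3$. Let $U'$ be $u$ times a smooth cutoff that equals $1$ on $I$ and $0$ outside $I'$. This gives the stated bounds.

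Let $\mathcal GU=fU'+\int[U(z+a)-U(z)-aU'(z)]\,\Pi(\mathrm da)$. Since $m_4\sigma^{-4}\le C\epsilon$, Taylor's formula gives
\[
\mathcal GU=fU'+\tfrac12m_2U''+\tfrac16m_3U'''+O(\epsilon),
\]
which is $O(1)$ everywhere. On $I$, expand $D=\frac12m_2(1-\beta f+O(f^2))$ in the differential equation of \eqref{Du}. Using $|f|\le C\langle z\rangle$ and the bounds on $u$, we find
\[
fu+\tfrac12m_2u'-\tfrac12m_2\beta(fu)'=1+O(\epsilon),\qquad (fu)'=-(Du)''=-\tfrac12m_2u''+O(1).
\]
As $m_2^2\beta/4=m_3/6$, this shows that $\mathcal GU=1+O(\epsilon)$ on $I$.

By \eqref{Z} and \eqref{ZY}, the drift of $U(Z)$ between spikes is
\[
\mathcal GU(Z)+O\big((Z-Y)^2|U'(Z)|\big)=\mathcal GU(Z)+O(\xi^2/\sigma+\tau^2).
\]
The event $Z\notin I$ requires $|\xi|\ge\sigma/2$, and so has probability at most $4e^{-1/(2\delta)}$. The mean drift is thus $1+O(\delta^2)$ at every time. Dynkin's formula, with the resets included, proves the lemma.
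\end{proof}

\subsection*{Inner solution}

Dropping the drift of $Z$ in \eqref{Z} leaves the layer equation
\begin{equation}\label{layer}
\tau\dot X=L-X .
\end{equation}
Equivalently, $\dot X=g-c$ with $g=c+(L-X)/\tau$. In this subsection nothing is assumed small, and $c$ may be any positive number. We set $\tau=1$; the general case follows by rescaling time, which replaces $(\Pi,c,\psi)$ by $(\tau\Pi,\tau c,\tau\psi)$.

Start from $L_0=X_0=0$, and let $0=s_0<s_1<\cdots$ be the times at which $g$ decays through $c$. These are the local maxima of $X$, and $L=X$ at each of them. By the strong Markov property, $(s_n,X_{s_n})$ is a random walk. Let $\vartheta$ be the first $s_n$ with $X_{s_n}>0$, and put
\[
\kappa(q,\theta)=1-\E\big[e^{-q\vartheta-\theta X_\vartheta};\ \vartheta<\infty\big].
\]
For $s>0$ let $\Phi(s)$ be the positive root of $\psi=s$. With $\gamma$ denoting Euler's constant, define
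\begin{gather*}
\theta_n=\Phi(q+n),\qquad \nu=q-\psi(\theta),\qquad \mu=q+\lambda-c\theta,\qquad G(\theta)=\int(\gamma+\log a)e^{-\theta a}\,\Pi(\mathrm da),\\
H(y)=\int_0^y\frac{\psi(\theta+s)-\psi(\theta)}{s}\dd s,\qquad A(\theta)=\int_0^\infty y^{\nu-1}e^{-H(y)}\dd y .
\end{gather*}
The last integral is continued meromorphically from $\Re\nu>0$.

\begin{theorem}\label{thm:wh}
Let $\Pi$ be a nonzero finite measure with compact support in $(0,\infty)$, and let $c>0$. For $q>0$ and $\Re\theta\ge0$,
\begin{equation}\label{wh}
\frac1{\kappa(q,\theta)}=\frac{c^{\mu}e^{-G(\theta)}A(\theta)}{\Gamma(\mu)}\prod_{n=0}^\infty\frac{c(\theta_n-\theta)}{\mu+n}.
\end{equation}
All singularities of the right side in this half-plane are removable.
\end{theorem}

\begin{proof}
Call the right side $F(\theta)$ and the product $Q(\theta)$. Constants in this proof may depend on $q,c,\Pi$. Write $\hat\Pi(\theta)=\int e^{-\theta a}\Pi(\mathrm da)$, so that $\mu=\nu+\hat\Pi(\theta)$.

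\emph{Step 1: the step law of the walk.} Let $\theta$ be imaginary and $\phi=\E e^{-qs_1-\theta X_{s_1}}$. Consider the complex measure
\[
\rho(\mathrm dx)=\int_0^\infty\E\big[e^{-qt-\theta L_t};\ g_t\in\mathrm dx\big]\dd t .
\]
The conductance passes through $c$ at speed $c$, and almost surely no jump starts or ends at $c$. Between two pulses it spends time at most $\log(c/(c-\eta))$ in $[c-\eta,c)$. Dominated convergence gives the Rice formula
\begin{equation}\label{rice}
\frac1{1-\phi}=\sum_{n\ge0}\E e^{-qs_n-\theta X_{s_n}}=\lim_{\eta\downarrow0}\frac c\eta\,\rho\big([c-\eta,c)\big).
\end{equation}
Since $g_t-c=\int_0^te^{s-t}\dd L_s$, for $p>0$ we have
\[
\int e^{-p(x-c)}\rho(\mathrm dx)=\int_0^\infty\exp\Big(-qt+\int_0^t\psi(\theta+pe^{-s})\dd s\Big)\dd t=p^{-\nu}e^{H(p)}\int_0^py^{\nu-1}e^{-H(y)}\dd y .
\]
The exponential integral identity
\begin{equation}\label{ein}
\int_0^y\frac{1-e^{-as}}{s}\dd s=\gamma+\log(ay)+\int_a^\infty\frac{e^{-yx}}x\dd x
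\end{equation}
shows that
\[
H(y)=cy-\hat\Pi(\theta)\log y-G(\theta)-\hat k_\theta(y),\qquad k_\theta(x)=\frac1x\int_{(0,x]}e^{-\theta a}\,\Pi(\mathrm da),
\]
where $\hat k_\theta$ is the Laplace transform of $k_\theta$. This kernel is bounded and vanishes near $0$. Writing $\int_0^p=\int_0^\infty-\int_p^\infty$, we obtain
\[
\int e^{-px}\rho(\mathrm dx)=Ae^{-G}\,p^{-\mu}e^{-\hat k_\theta(p)}+O(e^{-cp}),\qquad p\to+\infty .
\]
A measure on $[0,\infty)$ whose Laplace transform converges absolutely and is $O(e^{-cp})$ vanishes on $[0,c)$, by the Phragm\'en--Lindel\"of and Paley--Wiener theorems. On $[0,c)$, therefore, $\rho$ has the density
\[
Ae^{-G}\sum_{j\ge0}\frac{(-1)^j}{j!}\,k_\theta^{*j}*\frac{x^{\mu-1}}{\Gamma(\mu)} .
\]
Only finitely many terms are nonzero there, and each is continuous at $c$. So \eqref{rice} becomes
\begin{equation}\label{split}
\frac1{1-\phi}=\frac{FB}{Q},\qquad B(\theta)=1+\sum_{j\ge1}\frac{(-1)^j}{j!}\int_0^ck_\theta^{*j}(x)\Big(1-\frac xc\Big)^{\mu-1}\dd x .
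\end{equation}

\emph{Step 2: the left half-plane.} For $\Re\theta\le0$ and $0<x<c$,
\[
\big|k_\theta^{*j}(x)(1-x/c)^{\mu-1}\big|\le k_0^{*j}(x)\,(1-x/c)^{q+\lambda-1}\big[e^{x}(1-x/c)^c\big]^{|\Re\theta|},
\]
and the bracket is less than $1$. Thus $B$ is analytic in this half-plane, and $B\to1$ as $\theta\to-\infty$. If $q$ is large, then $|B-1|\le1/2$ throughout it.

The equation for $\theta_n$ reads $c\theta_n=q+n+\lambda-\hat\Pi(\theta_n)$, so
\[
Q=\prod_{n\ge0}\Big(1-\frac{\hat\Pi(\theta_n)}{\mu+n}\Big).
\]
The numbers $\hat\Pi(\theta_n)$ are less than $\lambda$ and decay geometrically. Hence $Q$ is analytic, bounded and nonzero for $\Re\theta\le0$, and $Q\to1$ as $\theta\to-\infty$.

\emph{Step 3: growth in the right half-plane.} The function $P=Q/\Gamma(\mu)$ is entire. Its zeros are the $\theta_n$, and they are simple. Since $Q$ is bounded outside the discs $|\mu+n|<1/4$, the maximum principle gives $|P|\le e^{C(1+|\theta|^2)}$. For $\Re\theta\ge0$,
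\begin{equation}\label{root}
\Big|\frac{\nu+n}{\theta_n-\theta}\Big|=\Big|c-\int\!\!\int_0^ae^{-\theta(a-s)-\theta_ns}\dd s\,\Pi(\mathrm da)\Big|\ge\frac{\psi(\theta_n)}{\theta_n}\ge\frac{cq}{q+\lambda}.
\end{equation}
So the poles of $\Gamma(\nu)$ in this half-plane are exactly the $\theta_n$, they are simple, and $\Gamma(\nu)P$ is analytic and nonzero there.

Uniformly in $\Re\theta\ge0$, the entire function $H$ is bounded on $|y|\le2$, while $|e^{-H(y)}|\le Cy^\lambda e^{-cy}$ for $y\ge1$ and $\Re\nu\le q+2\lambda$. If $e^{-H}=\sum e_ny^n$, then
\begin{equation}\label{Acont}
A=\sum_{n\ge0}\frac{e_n}{\nu+n}+\int_1^\infty y^{\nu-1}e^{-H(y)}\dd y,\qquad e_0=1,\quad |e_n|\le C2^{-n},
\end{equation}
and the integral is bounded. By the maximum principle, $P/(\theta-\theta_n)$ obeys the same kind of bound as $P$, uniformly in $n$. With \eqref{root}, this shows that $F$ is analytic and $|F|\le e^{C(1+|\theta|^2)}$ for $\Re\theta\ge0$.

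\emph{Step 4: $F$ has no zero with $\Re\theta>0$.} By Step 3, it suffices to prove $A/\Gamma(\nu)\ne0$. For $v\ge0$ let
\[
\varphi(v)=\frac{e^{-\theta v}}{\Gamma(\nu)}\int_0^\infty y^{\nu-1}e^{-vy-H(y)}\dd y=\frac{e^{-\theta v}}{\Gamma(\nu+j)}\int_0^\infty y^{\nu+j-1}(-\partial_y)^je^{-vy-H(y)}\dd y .
\]
The second form, with $j$ large, continues $\varphi$ to an entire function of $q$. By Watson's lemma it also gives $\varphi(v)\sim e^{-\theta v}v^{-\nu}$ as $v\to\infty$. Thus $\varphi$ is bounded and not identically zero.

The generator $\mathcal L$ of $g-c$ satisfies $\mathcal Le^{-pv}=(pv+\psi(p))e^{-pv}$. For $\Re\nu>0$ it follows that
\[
(\mathcal L-\theta v-q)\varphi=-\frac{e^{-\theta v}}{\Gamma(\nu)}\int_0^\infty\partial_y\big(y^\nu e^{-vy-H(y)}\big)\dd y=0 .
\]
By continuation, the left side vanishes for every $q$. Start from $X_0=0$ and $g_0=c+v$, and stop when $g$ reaches $c$. Until then $X\ge0$, so $e^{-qt-\theta X_t}\varphi(g_t-c)$ is a bounded martingale. If $\varphi(0)$ were zero, optional stopping would give $\varphi(v)=0$ for all $v$. Hence $A/\Gamma(\nu)=\varphi(0)\ne0$.

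\emph{Step 5: factorization.} The Wiener--Hopf identity for random walks \cite[Ch.~XVIII.3]{Fel}, applied to the step law weighted by $e^{-qs_1}$, states that $1-\phi=\kappa\hat\kappa$ on the imaginary axis. Here $\hat\kappa$ is defined like $\kappa$, using the first $n\ge1$ with $X_{s_n}\le0$. The factors are analytic in the right and left half-planes respectively, continuous up to the axis, and within $\E e^{-qs_1}<1$ of $1$.

Almost surely $X_{s_n}\ne0$ for all $n\ge1$. Indeed, given the sequence of amplitudes, $L$ can vanish only at countably many deterministic times, and $g_t\ne c$ almost surely at each fixed $t>0$. Consequently $\hat\kappa\to1$ as $\theta\to-\infty$.

Let $q$ be large. By \eqref{split}, the functions $\kappa F$ on the right and $Q/(\hat\kappa B)$ on the left agree on the axis, so they form one entire function. By Steps 2--4 it has finite order and no zeros, and is therefore the exponential of a polynomial. It tends to $1$ as $\theta\to-\infty$, so it equals $1$. This proves \eqref{wh} for large $q$.

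The Bernstein function $\Phi$ is analytic on $\Re s>0$, with $\Re\Phi(s)\ge\Phi(\Re s)$. For imaginary $\theta$, both sides of \eqref{wh} are therefore analytic in $q>0$. So the identity holds on the axis for all $q>0$, and then in the half-plane by uniqueness.
\end{proof}

When $c>m_1$, the limit $q\downarrow0$ in \eqref{wh} also gives the law of the all-time maximum, since $\E e^{-\theta\sup X}=\kappa(0,0)/\kappa(0,\theta)$. This is an analogue of the Pollaczek--Khinchine formula for pulses that are delivered gradually.

\subsection*{The extrapolation length}

We return to $c=m_1$ and allow any $\tau>0$. Let $\PP_{z,y}$ be the law of \eqref{layer} started from $L_0=z$ and $X_0=y\le0$. Put
\[
\Theta=\inf\{t:X_t>0\},\qquad S_b=\inf\{t:L_t=-b\}.
\]
Then $L_\Theta=\tau\dot X_\Theta\ge0$ is the counterpart of $\chi_i$ in the layer.

\begin{theorem}\label{thm:milne}
Let $\Pi$ be a nonzero finite measure with compact support in $(0,\epsilon]$, let $c=m_1$ and $\tau>0$, and define $\ell$ by \eqref{ell}. Then $\vartheta<\infty$ almost surely and $\E X_\vartheta^2/(2\E X_\vartheta)=\ell$. There is an absolute constant $C$ such that, for $d\ge Cw$, $d/2\le x\le2d$ and $-3d\le y\le0$,
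\begin{equation}\label{exit}
\big|\E_{-x,y}L_\Theta-\ell\big|+\big|(2d+\ell)\,\PP_{-x,y}(S_{2d}<\Theta)-(x+\ell)\big|\le Cw\,e^{-d/(Cw)} .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the value of $\ell$.} Take $\tau=1$. Fix a small $\theta>0$ and let $q\downarrow0$ in \eqref{wh}, so that $\theta_0\to0$. With $\mu=\lambda-c\theta$ and $\nu=-\psi(\theta)$, we get
\[
\frac{\theta}{\kappa(0,\theta)}=\frac{\theta^2}{\psi(\theta)}\,(\nu A)\,\frac{c^{\mu+1}e^{-G}}{\Gamma(\mu+1)}\prod_{n\ge1}\frac{c(\Phi(n)-\theta)}{\mu+n}.
\]
By \eqref{Acont}, $\nu A=1+O(\theta^2)$, and the right side is analytic and positive at $0$. Hence $\vartheta<\infty$ almost surely, $X_\vartheta$ has finite moments, and $\E X_\vartheta^2/(2\E X_\vartheta)$ is the logarithmic derivative of the right side at $0$. Using $(\Gamma'/\Gamma)(\lambda+1)=-\gamma+\sum_{n\ge1}(\frac1n-\frac1{n+\lambda})$, this derivative is
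\begin{equation}\label{series}
\frac{m_3}{3m_2}+\tau\int a\log\frac{a}{c\tau}\,\Pi(\mathrm da)+\sum_{n\ge1}\Big(\frac{c\tau}n-\frac1{\Phi(n/\tau)}\Big),
\end{equation}
where we have restored $\tau$. On the other hand, for $\tau=1$ and integer $N$, integration by parts gives
\[
\int_0^{\Phi(N)}\frac{\{\psi\}}{\theta^2}\dd\theta=\int_0^{\Phi(N)}\frac{\psi'}{\theta}\dd\theta-\sum_{n=1}^N\frac1{\Phi(n)} .
\]
By \eqref{ein} and $\Phi(N)\sim N/c$, the integral on the right is $\int a\log(a/c)\,\Pi(\mathrm da)+c(\gamma+\log N)+o(1)$. So \eqref{series} equals \eqref{ell}.

\emph{Step 2: a harmonic function.} Now rescale space and time so that $w=m_2=1$. Then jumps are at most $1$, $\tau\le1$ and $\ell\le\sqrt2$. All constants below are absolute.

The time $\Theta\wedge S_b$ has a geometric tail, because a sufficiently large burst of pulses forces a crossing. Optional stopping gives, for $z>-b$,
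\begin{equation}\label{wald}
b\,\PP_{z,y}(S_b<\Theta)=\E_{z,y}[L_\Theta;\Theta<S_b]-z .
\end{equation}
By Step 1 and comparison with a lower start having $L_0=X_0$, the time $\Theta$ is finite. So \eqref{wald} increases to $h(z,y)=\E_{z,y}L_\Theta-z$ as $b\to\infty$. Its left side shows that $h$ is nonincreasing in both variables. With the strong Markov property, it also shows that
\begin{equation}\label{harm}
h(z,y)=\E_{z,y}[h(L_S,X_S);\ S<\Theta]
\end{equation}
for each stopping time $S$ that is at most some $S_b$.

Put $R(x)=h(-x,-x)-x$ for $x>0$. Given the state at $\Theta$, the time until $g$ next decays to $c$ has finite mean: $g$ has negative drift above $c$, and from any bounded set a long enough gap in the input brings it to $c$. By Wald's identity, $L$ has the same mean at that time as at $\Theta$. Thus $R(x)$ is the mean overshoot of the level $x$ by a renewal process with steps distributed as $X_\vartheta$. Lorden's inequality \cite{Lor} bounds such an overshoot by $\E X_\vartheta^2/\E X_\vartheta$. Together with the Laplace transform of the renewal function, this gives
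\begin{equation}\label{abel}
0\le R\le3,\qquad \theta\int_0^\infty e^{-\theta x}R(x)\dd x=\frac{\E X_\vartheta}{\kappa(0,\theta)}-\frac1\theta\longrightarrow\ell\quad(\theta\downarrow0).
\end{equation}
By monotonicity, $h(z,y)\le\max(-z,-y)+3$ for $z<0$.

\emph{Step 3: the initial value of $X$ is forgotten.} Let $n$ be large, $M=e^{n/20}$ and $\eta=2Me^{-n/4}$. Take $x\in[n,M-1]$ and $y,y'\in[-M,0]$. Run the system from $(-x,y)$ and from $(-x-\eta,y')$ with the same input. Stop at time $n/4$, or earlier if $|L_t-L_0|\ge n/2$. Neither copy has crossed by then.

Since $\E e^{\pm(L_t-L_0)}\le e^t$, an early stop has probability at most $2e^{-n/4}$, and on that event $h\le2M$. Otherwise the second copy ends below the first in both coordinates, because the difference in $X$ is $-\eta+(y'-y+\eta)e^{-t/\tau}$. By \eqref{harm},
\begin{equation}\label{mem}
h(-x,y)\le h(-x-\eta,y')+2\eta .
\end{equation}
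In particular $h(-x,y)\le x+C$. Next take $b=x+\eta$ and any $y''\in[-M,0]$. By \eqref{wald}, $\PP_{-x,y''}(S_b<\Theta)\ge x/b$. So \eqref{harm} and \eqref{mem} give $h(-x,y'')\ge(x/b)(h(-x,y)-2\eta)$. As $y$ and $y''$ are arbitrary,
\begin{equation}\label{forget}
|h(-x,y)-x-R(x)|\le Ce^{-n/5}\qquad(n\le x\le M-1,\ -M\le y\le0).
\end{equation}

\emph{Step 4: $R$ converges exponentially.} Let $n+1\le k<x<b\le M-1$. Start from $(-x,-x)$, and let $S$ be the exit time of $L$ from $(-b,-k)$. Then $S<\Theta$, and $-L_S$ either equals $b$ or lies in $[k-1,k]$. By \eqref{harm}, \eqref{forget} and $\E L_S=-x$,
\[
R(x)=\E R(-L_S)+O(e^{-n/5}).
\]
Let $I_k$ be the smallest closed interval containing $R([k-1,k])$. We use the last display twice.

First take $b=M-1$ and $x\le8n$. Exit at $-b$ has probability at most $Cn/M$, so $R(x)$ lies within $Ce^{-n/30}$ of $I_k$. Second, take $k\le2n$ and $x<b$ both in $[k+1,k+2]$. Exit at the upper end has probability at most $(b-x)/(b-k)\le1/2$. Applying the first observation to $R(b)$, we get
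\[
|I_{k+2}|\le\tfrac12|I_k|+Ce^{-n/30}.
\]
Iterating from $k=n+1$ shows that $R$ oscillates by at most $Ce^{-n/30}$ on $[2n,8n]$. Summing over dyadic multiples of $n$, we see that $R$ has a limit, which is $\ell$ by \eqref{abel}, and that $|R(x)-\ell|\le Ce^{-x/C}$.

Now \eqref{forget} with $n=d/2$ bounds the first term of \eqref{exit}. Inserting this bound on both sides of \eqref{harm}, with $S=S_{2d}$, bounds the second.
\end{proof}

\subsection*{Matching the inner and outer solutions}

\begin{lemma}\label{lem:match}
Under \eqref{ass}, with $\bar t=t+\E N_t$,
\[
\Big|\E\sum_{t_i\le t}(\chi_i-\ell)\Big|\le C\sigma\delta^2|\log\delta|^3\,\bar t+o(t),\qquad
\E\sum_{t_i\le t}\chi_i^2\le C\sigma^2\delta^2|\log\delta|^2\,\bar t+o(t).
\]
\end{lemma}

\begin{proof}
Translate the voltage so that $y_{th}=0$. Let $n=\Lambda|\log\delta|$ and $d=nw$. Several terms $e^{-n/C}$ with absolute constants $C$ appear below, and we fix $\Lambda$ so that all are at most $\delta^8$. For small $\delta$ we have $w\ll d\ll\min(\sigma,\Delta)$.

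\emph{Step 1: large conductance excursions are rare.} Let $b=d/32$ or $d/16$, and $\Psi(x)=(|x|-b)_+^2$. The drift of $\Psi(\xi)$ is at most $m_2\mathbf 1_{|\xi|\ge b-\epsilon}$. Each upcrossing of $[b,2b]$ by $|\xi|$ takes $\Psi$ from $0$ to at least $b^2$. By Dynkin's formula on the upcrossing intervals and \eqref{tail}, the expected number of upcrossings by time $t$ is at most
\begin{equation}\label{up}
Ct\,\sigma^2b^{-2}e^{-n/32}\le C\delta^4t .
\end{equation}

\emph{Step 2: steep spikes are rare.} Call a spike steep if $\chi_i\ge d/100$. Now let $b=d/200$ and $\Psi(z)=(z-b)_+^3$. By \eqref{Z} and \eqref{ZY}, the drift of $\Psi(Z)$ is at most $C(\sigma+|\xi|)^3\mathbf 1_{\xi\ge b-2w}$. By \eqref{tail}, its mean is at most $C\sigma^3e^{-n/400}$. Resets never raise $\Psi(Z)$, and a steep spike lowers it by at least $(\chi_i-b)^2\min(\chi_i-b,\Delta)\ge b\chi_i^2/4$. Hence
\begin{equation}\label{steep}
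\E\sum_{t_i\le t,\ \text{steep}}(\chi_i/d)^2\le C\delta^4t+o(t).
\end{equation}
This proves the second claim. The same bound holds for the expected number of steep spikes and for their expected sum of $\chi_i/d$.

\emph{Step 3: one approach to threshold.} A trial begins at the first time, after the previous trial has ended, at which $-d\le Z\le-d+w$ and $|\xi|\le d/16$. It ends at the first of the following events:
\begin{itemize}
\item a spike;
\item a return, meaning $Z=-2d$;
\item an interruption, meaning that $|\xi|\ge d/8$ or that the trial has lasted $n^3\delta^2$.
\end{itemize}
Condition on the past at the start of a trial, where $(Z,Y)=(-x,y)$. Let $p_1,p_2,p_3$ be the probabilities of the three endings.

By \eqref{ZY}, during the trial $-2d\le Z\le d$ and $|Z-Y|\le d/3$. In particular $-2d\le y\le-d/2$, and the drift in \eqref{Z} is $O(\sigma)$. Let $(L,X)$ solve \eqref{layer} with the same start and the same input. Up to the end of the trial, and before any reset,
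\[
|Z-L|\le\eta,\qquad |Y-X|\le\eta,\qquad \eta:=C\sigma n^3\delta^2\ll d .
\]
A return forces $S_{2d}<\Theta$ for the shifted solution $(L-\eta,X-\eta)$. A spike forces $\Theta<S_{2d}$ for $(L+2\eta,X+2\eta)$. Theorem~\ref{thm:milne} therefore gives
\[
p_2\le\tfrac23,\qquad (2d+\ell)\,p_2=x+\ell+O(\eta+d\,p_3).
\]
Optional stopping for $L$ gives $\E[\chi;\text{spike}]-2d\,p_2=-x+O(\eta+d\,p_3)$. Since $p_1+p_2+p_3=1$, these combine to
\begin{equation}\label{trial}
\E[\chi-\ell;\ \text{spike}]=O(\eta+d\,p_3).
\end{equation}

\emph{Step 4: summing over trials.} The mean exit time of $L$ from an interval of length $4d$ is at most $25d^2/m_2=25n^2\delta^2$, from any starting point. By Markov's inequality and iteration, a trial reaches its time limit with probability at most $Ce^{-n/C}$. Every other interrupted trial contains an upcrossing counted in \eqref{up}.

Since $p_1+p_3\ge1/3$, the expected number of trials begun by time $t$ is at most $C\bar t+o(t)$. (Apply this argument to the first $j$ trials and let $j\to\infty$.) The expected number of these that are interrupted is then at most $C\delta^4\bar t+o(t)$. Only one trial can straddle time $t$. Summing \eqref{trial}, the spikes that end trials contribute $O(\eta)\bar t+o(t)$ to $\E\sum(\chi_i-\ell)$.

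It remains to count the spikes that end no trial. Suppose spike $i-1$ is not steep. Just after it, $Z<-2d$ and $|\xi|\le d/32$. Suppose also that $|\xi|$ makes no upcrossing of $[d/32,d/16]$ before spike $i$. After its last visit to $(-\infty,-2d]$, the process $Z$ must enter $[-d,-d+w]$, since its jumps are at most $w$. This starts a trial, which is either interrupted or ended by spike $i$.

So, apart from the first spike, each spike that ends no trial can be charged to a distinct steep spike, upcrossing or interruption. Their expected number is at most $C\delta^4\bar t+o(t)$. With \eqref{steep}, they contribute $O(d\,\delta^4)\bar t+o(t)$, and $d\,\delta^4\le\eta$.
\end{proof}

\subsection*{First order formula for the firing rate}

\begin{theorem}\label{thm:rate}
For every $K\ge1$ there are $C,\delta_0>0$ with the following property. If the neuron \eqref{model} satisfies \eqref{ass} and $\epsilon+\tau\le\delta_0$, then its firing rate obeys
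\[
|rT-1|\le C(\epsilon+\tau)\,|\log(\epsilon+\tau)|^3,
\]
where
\begin{equation}\label{T}
T=\int_{y_{re}+\ell}^{y_{th}+\ell}\frac{\mathrm dz}{D(z)W(z)}\int_{-\infty}^zW(x)\dd x ,
\end{equation}
the functions $D,W$ are given by \eqref{u}, and $\ell$ is given by \eqref{ell}.
\end{theorem}

\begin{proof}
Let $\Omega(x)=U(y_{th}+x)-U(y_{th}-\Delta+x)$. We have $|y_{th}-\Delta-y_{re}|\le C\tau\langle y_{re}\rangle$ and $\ell\le\sqrt2\,\delta\sigma$. The bound on $U'$ then gives $\Omega(\ell)=T+O(\tau)$. Also $|\Omega'|\le C/\sigma$ and $|\Omega''|\le C/\sigma^2$, so
\[
\Omega(\chi_i)=T+O(\tau)+\Omega'(\ell)(\chi_i-\ell)+O\big((\chi_i^2+\ell^2)/\sigma^2\big).
\]
Sum over spikes, apply Lemmas~\ref{lem:outer} and~\ref{lem:match}, and divide by $t$. Along a sequence of times defining $r$, we obtain
\[
1=rT+O(\delta^2|\log\delta|^3)(1+r).
\]
Restricting \eqref{Du} to $s\le\sigma$ shows that $u\ge1/(C\sigma)$ within distance $\sigma$ of threshold. Hence $T\ge1/C$. For small $\delta$ the last display then forces $r\le C$, and the theorem follows.
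\end{proof}

\subsection*{Comparison with the diffusion approximation}

For a given amplitude distribution $\Pi/\lambda$, the length $\ell$ depends only on $\lambda\tau$. It scales linearly with the amplitudes. Let $\alpha=-\sqrt2\,\zeta(1/2)$, as in \cite{OBSB}.

\begin{corollary}
For a fixed amplitude distribution with compact support in $(0,\infty)$,
\begin{align}
\ell&=\frac\alpha2\sqrt{m_2\tau}+\frac{m_3}{4m_2}+o(1)&&\text{as }\lambda\tau\to\infty,\label{dense}\\
\ell&=\frac{m_3}{3m_2}+m_1\tau\log\frac1{\lambda\tau}+O(\lambda\tau)&&\text{as }\lambda\tau\to0.\label{sparse}
\end{align}
\end{corollary}

\begin{proof}
We may fix $\Pi$ and vary $\tau$. Since $s\le c\Phi(s)\le s+\lambda$, the sum in \eqref{series} is $O(\tau^2)$. This gives \eqref{sparse}.

For \eqref{dense}, write the integral in \eqref{ell} as $-\int_0^\infty\{\tau s\}(1/\Phi)'(s)\dd s$, and put $1/\Phi(s)=\sqrt{m_2/(2s)}+\omega(s)$. Inverting the Taylor series of $\psi$ shows that $\omega$ is analytic in $\sqrt s$ near $0$, with $\omega(0)=-m_3/(6m_2)$. Moreover $\omega(\infty)=0$ and $\omega'$ is integrable. The square-root term contributes $\frac\alpha2\sqrt{m_2\tau}$, because $\zeta(1/2)=-\frac12\int_0^\infty\{x\}x^{-3/2}\dd x$. The function $\{\tau s\}$ converges weakly to $1/2$, so the contribution of $\omega$ tends to $\omega(0)/2$.
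\end{proof}

To first order, the threshold moves by $(v_e-v_{th})\ell$ in voltage units. The leading term of \eqref{dense} then reproduces the threshold shift of \cite{OBSB}. The second term is a quarter of a pulse when all pulses are equal, and it persists however many pulses overlap. Our reset moves by $(v_e-v_{re})\ell$, whereas the reset shift in \cite{OBSB} has an extra factor $(v_e-v_{re})/(v_e-v_{th})$. Under \eqref{ass} that factor changes $T$ by $O(w)$, which is within our error bound.

For pulses of a single size $a$, evaluating \eqref{series} gives the following values.
\begin{center}
\begin{tabular}{lccc}
\hline
Pulses per decay time, $\lambda\tau$ & $0.01$ & $0.1$ & $1$\\
\hline
Exact $\ell/a$ & $0.38$ & $0.58$ & $1.28$\\
Gaussian value $\frac\alpha2\sqrt{\lambda\tau}$ & $0.10$ & $0.33$ & $1.03$\\
\hline
\end{tabular}
\end{center}

\section*{Discussion}

The threshold layer can be solved exactly without making the input Gaussian. Because an excitatory conductance decreases continuously, every local maximum of the integrated input is a renewal point, and the resulting random walk has the explicit factor \eqref{wh}. The size and duration of the pulses enter the boundary conditions through the single length \eqref{ell}. The rate formula \eqref{T} has the same form as the white-noise formula and comes with a proved error bound.

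The reset remains shifted as $\tau\to0$, because the part of a pulse that is undelivered at the spike still arrives afterward. Models with instantaneous synapses usually discard this part, so they are not the limit of \eqref{model}.

Theorems~\ref{thm:wh} and~\ref{thm:milne} need no small parameter. Theorem~\ref{thm:rate} does, and it does not cover thresholds many standard deviations from the mean voltage. Fluctuating inhibition and synaptic rise times are also left open. In those models the state at a local maximum is in general random, so the scalar factorization used here does not apply directly.

\end{document}
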